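# Confined Pointers: A Dichotomy for Length Generalization in Recurrent Addressing

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that has learned an algorithm should execute it at every length, with the same weights and despite small numerical errors. PoFormer pursues this goal with attention heads that carry a recurrent address, but its guarantee covers only a finite horizon. We determine exactly when its differentiable addressing mechanism works at all lengths under constant activation noise. Our result covers every relative positional encoding of the form $e^{tA}$. Call $A$ *confining* if $\|e^{tA}\|$ is unbounded in both directions and does not grow like an odd power of $|t|$. If $A$ is confining, one softmax layer executes any P-RASP program step for step at all lengths. For algebraic $A$, the functions so computed in polynomial time are exactly the logspace functions. If $A$ is not confining, a model extracts only $O(\log n)$ bits from an input of length $n$, however long it runs, and cannot even copy. This case includes RoPE, xPos and the group form of ALiBi. Without pointers, the same bound holds for every $A$, even with unlimited chain of thought. In the confining case the correct weights contain an open set, and a noise-tolerant fit with bounded weights up to a finite length forces correctness at all lengths.

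## 1 Introduction

Length generalization asks a fixed model to keep executing one procedure as its input grows. Even copying a binary string makes this difficult. The model must single out one cell among arbitrarily many that look alike, read it, and move to its neighbor, without losing its place.

PoFormer (Anonymous, 2026) gives selected attention heads a recurrent pointer. A head rotates its query by the pointer, using RoPE, and then moves the pointer to the expected position of its attention. The authors prove that PoFormer simulates their pointer language P-RASP, with weights chosen after the address range and time horizon. Their trained models extrapolate well beyond the training range and eventually fail through drift and aliasing. It is left open whether recurrent addressing can remove the length barrier or only postpone it.

We answer this question for models that tolerate a constant amount of noise. The answer depends only on the Jordan form of the positional encoding, and there are just two outcomes. Either the model can execute every pointer program, or all it can learn about its input fits in logarithmically many bits. The boundary is not simply between bounded and unbounded encodings. Quadratic growth succeeds, while linear, cubic and one-sided exponential growth fail.

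Our contributions are as follows:

- We prove a dichotomy over all positional groups $e^{tA}$ (Theorem 4.4). On its positive side we obtain an exact characterization by logspace, which also gives a converse to the P-RASP simulation theorem.
- We show that on the positive side, noise-tolerant agreement with finitely many input–output pairs guarantees generalization to all lengths (Corollary 4.5).
- We isolate the role of each component. No positional group lets a pointer-free decoder copy under noise (Theorem 5.1). With RoPE, differentiable pointers need polynomially many bits of precision (Proposition 5.2). For some encodings, the argmax update used at inference is strictly more powerful than the update used in training (Proposition 5.3).

## 2 Background

**Positional Groups.** GRAPE (Zhang et al., 2025) describes RoPE (Su et al., 2024) and ALiBi (Press et al., 2022) as one-parameter matrix groups. Related designs use damped rotations (Sun et al., 2023), hyperbolic rotations (Dai et al., 2025) and complex Jordan blocks (Zhang, 2026). Han et al. (2026) study which positional families let one head select a fixed offset at all lengths. We classify all one-parameter groups by what an entire recurrent network can compute with them.

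**Copying and Finite Precision.** Softmax with bounded scores disperses on long inputs (Veličković et al., 2025), and RoPE aliases distant positions (Du et al., 2026). Copying with repeated symbols is impossible for Limit Transformers (Huang et al., 2025) and for C-RASP with chain of thought (Kraus et al., 2026). Meyer et al. (2026) bound the number of sequences a Transformer can generate. Guo et al. (2026) copy up to a horizon $N$ with $O(\log\log N)$ bits of precision and $O(\log N/\log\log N)$ width. Their impossibility result concerns sequential rounding and eventually constant biases, which excludes RoPE and directly computed ALiBi. Our lower bounds use worst-case noise and cover both.

**Looped Transformers and Location-Based Attention.** Xie et al. (2026) bound the information that a loop obtains from a frozen cache by an amount proportional to the number of iterations. Our bound is independent of that number. Gaussian windows around a predicted location go back to Graves (2013) and Luong et al. (2015). Quadratic scores are also a standard lookup device when hidden states can hold positions (Yang et al., 2024). Our construction generalizes these windows.

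**Noise and Length Generalization.** Recurrent networks can represent finite automata stably (Omlin & Giles, 1996), and under noise bounded networks can do no more (Casey, 1996; Maass & Orponen, 1998). We give the corresponding theory for networks with pointer attention. Papazov et al. (2026) learn exact algorithms by placing the addresses in a discrete external environment. Here softmax attention must maintain them. Our generalization guarantee follows the identification arguments of Huang et al. (2025) and Chen et al. (2025).

## 3 Methodology

### 3.1 Overview

We keep the PoFormer architecture and vary its positional encoding. An input $x\in\Sigma^n$ over a finite alphabet is stored as `<bos>` $x$ `<sep>` in cells $1,\dots,L$, where $L=n+2$. These cells are encoded once. The controller token `<bot>` occupies cell $L+1$ and passes repeatedly through a fixed stack of layers, attending to the memory and to itself. After each pass, greedy decoding gives a token or a blank. Blanks are discarded, and `<eos>` ends the run.

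Each layer has residual attention and feed-forward sublayers. These and the output projection read the residual vector $u$ through RMSNorm,

$$\operatorname{norm}(u)=u\big/\sqrt{\|u\|_2^2/\dim u+\nu},\qquad \nu>0 .$$

Feed-forward networks come from a continuously parametrized universal approximating family, such as two-layer ReLU networks.

The embedding of cell $j$ may also depend on a *label* $\pi_j$, where $\pi_1,\pi_2,\dots$ is a fixed sequence over a finite set. Our constructions use labels, namely rounded sinusoids, only when the generator below has non-real eigenvalues. Our lower bounds allow arbitrary labels.

### 3.2 Pointer Attention over a Positional Group

Fix a *generator* $A\in\mathbb R^{d\times d}$, and write $G(t)=e^{tA}$ and $g(t)=\|G(t)\|_2$. A head may contain any fixed number of $d$-dimensional blocks, with $G$ acting on each. A head with query $q$ and pointer $p$ computes

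$$s_j=q^\top G(j-p)k_j,\qquad a=\operatorname{softmax}(s),\qquad z=\sum_j a_jv_j,\qquad p^+=\sum_j a_j\,j. \tag{1}$$

The fixed temperature is absorbed into $q$. A pointer head starts at its token's position and passes $p^+$ to the next layer or loop step. A slave head uses another head's pointer, and a normal head uses its token's position.

Equation (1) is the *soft update* with which PoFormer is trained, and it is our default. The *argmax update* keeps the soft read $z$ but sets $p^+$ to the least maximizer of $s_j$.

The form $e^{tA}$ covers every relative encoding obtained by transforming queries and keys separately, continuously and invertibly. Indeed, suppose $\Phi(p)^\top\Psi(j)=M(j-p)$, and put $G=M(0)^{-1}M$. Then $G(j-p)=\Psi(p)^{-1}\Psi(j)$, so $G(s)G(t)=G(s+t)$ and $G(t)=e^{tA}$.

### 3.3 Noise-Tolerant Execution

In an **$\varepsilon$-execution**, an adversary may add an error of at most $\varepsilon$ to each coordinate of

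- every embedding, query, key, value and score;
- every head output and every softly updated pointer;
- the residual vector after each sublayer, and the output logits.

Cached keys and values are perturbed once. A model **$\varepsilon$-computes** $y$ on $x$ if every $\varepsilon$-execution on $x$ halts with output $y$. It is **noise-tolerant** for a function $F$ if, for one fixed $\varepsilon>0$, it $\varepsilon$-computes $F(x)$ on every $x$. Let $\mathrm{Out}_\varepsilon(n)$ be the set of strings that it $\varepsilon$-computes on inputs of length $n$.

Noise tolerance means that a constant number of bits after the binary point suffices, whatever the rounding rule. A pointer still has about $\log_2 L$ integer bits, like any position index.

## 4 P-RASP and the Dichotomy

### 4.1 Programs and Confining Generators

We use P-RASP over the raw input, in the following form. A program has finitely many states and $h$ pointers, initially at $L+1$. Given its state and the symbols under the pointers, it emits a token or a blank, changes state, and applies one instruction to each pointer:

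- $\mathrm{shift}(\Delta)$ adds a fixed integer $\Delta$;
- $\mathrm{jump}(S)$ moves to the unique cell whose symbol lies in $S$.

A run is defined as long as all targets exist and are unique.

Let $\mathsf{FL}$ be the class of string functions computable in logarithmic space. Programs with shifts include two-way multihead finite transducers. By the classical simulation of a logarithmic work tape by heads (Hartmanis, 1972), these compute every function in $\mathsf{FL}$ in polynomial time.

**Definition 4.1 (Confining generator).** *A generator is* bounded *if $g$ is bounded,* one-sided *if $g$ is bounded on exactly one half-line, and* odd *if $g(t)=\Theta(|t|^m)$ as $|t|\to\infty$ for an odd integer $m$. Every other generator is* confining.

For example, $A=\operatorname{diag}(1,-1)$ is confining. The key $(1,1)$ and query $-\beta(e^{-\Delta},e^{\Delta})$ give the score $-2\beta\cosh(j-p-\Delta)$, which keeps attention near $p+\Delta$ at every memory length.

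### 4.2 Expressivity at All Lengths

With a confining generator, each move corrects the error left by the previous one.

**Proposition 4.2 (Self-correcting addressing).** *Let $A$ be confining, and fix finitely many instructions. There are labels such that, for every sufficiently small $\rho>0$, one can choose $\eta>0$, a key for each symbol–label pair, and a query for each instruction–label pair with the following property.*

*Suppose the pointer is within $\rho$ of cell $P$, and the head uses the query for label $\pi_P$ and an instruction with target $J$. At every memory length, and under errors of at most $\eta$ in the query, keys and scores,*

$$\sum_{j\ne J}a_j\,|j-J|\le\rho/2. \tag{2}$$

With any other generator, almost all of the memory becomes inaccessible.

**Proposition 4.3 (Memory collapse).** *Let $A$ be non-confining. Fix a PoFormer with soft updates and $\varepsilon>0$. Inputs of length $n$ can be assigned sketches of $O(\log n)$ bits so that any two inputs with the same sketch have $\varepsilon$-executions with identical controller states, pointers and outputs at every step.*

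**Theorem 4.4 (Dichotomy for recurrent addressing).** *Let $A$ be any generator.*

*(a) If $A$ is confining, then for every P-RASP program with $h$ pointers there are $\varepsilon>0$ and a one-layer PoFormer with $h$ heads such that every $\varepsilon$-execution simulates every defined run step for step. This holds for both pointer updates. If $A$ has algebraic entries and labels are required to be logspace computable, then noise-tolerant PoFormers running for polynomially many steps compute exactly $\mathsf{FL}$.*

*(b) If $A$ is not confining, then for every PoFormer with soft updates and every $\varepsilon>0$ there is a constant $C$ such that*

$$|\mathrm{Out}_\varepsilon(n)|\le n^C\qquad(n\ge2).$$

*No restriction is placed on the number of loop steps.*

Thus copying is a complete test of a positional group. If the group supports noise-tolerant copying of binary strings, it supports every logspace function, including addition and multiplication.

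**Corollary 4.5 (Generalization from a finite length).** *Let $A$ be confining and $F\in\mathsf{FL}$. There are an architecture and $\varepsilon>0$ for which a nonempty open set of weights $\varepsilon$-computes $F$ at all lengths. Moreover, for every compact set $\Theta$ of weights there is a length $N$ such that any $\theta\in\Theta$ that $\varepsilon$-computes $F$ on all inputs of length at most $N$ also $(\varepsilon/2)$-computes $F$ on all inputs.*

The corollary needs no pointer supervision and no preference among the weights that fit. For a non-confining generator and Copy, no weights in $\Theta$ fit once $N$ is large.

Appendix B develops the structure of positional groups. Appendix C contains the constructions, and Appendix D the lower bounds.

## 5 Consequences

### 5.1 Standard Encodings

| Encoding | Growth of $g$ | Class | Noise-tolerant Copy |
|---|---|---|---|
| NoPE, RoPE | constant | bounded | no |
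| ALiBi in group form, undamped order-two Jordan-RoPE | linear | odd | no |
| xPos, damped Jordan-RoPE | exponential on one side | one-sided | no |
| Nilpotent block of size 3 | quadratic | confining | yes |
| Nilpotent block of size 4 | cubic | odd | no |
| $\operatorname{diag}(1,-1)$ | exponential on both sides | confining | yes |

Copy, Reverse and Prefix Parity are injective. In every negative row, a model therefore $\varepsilon$-computes them on at most $n^C$ of the $2^n$ binary inputs.

Adding either confining block to RoPE gives a confining generator. No labels are needed, since the construction can leave the rotary coordinates at zero. In dimension two, the only confining generators have real eigenvalues of opposite signs. This is the hyperbolic regime that IwaPE (2026) excludes by requiring zero Lyapunov exponents.

### 5.2 Removing the Pointers

An ordinary autoregressive decoder uses only normal heads and appends each generated token to its context. Its output is a fixed function of the generated string, such as the part after a delimiter.

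**Theorem 5.1 (Pointers are necessary).** *For every generator $A$, every ordinary decoder and every $\varepsilon>0$, there is $C$ with $|\mathrm{Out}_\varepsilon(n)|\le n^C$ for $n\ge2$, even with unlimited chain of thought.*

With the same confining encoding, one recurrent pointer therefore copies strings of every length, while no ordinary decoder does.

### 5.3 Raising the Precision

For RoPE, the failure persists far beyond constant noise.

**Proposition 5.2 (Precision for bounded groups).** *Let $A$ be bounded, and fix a PoFormer with soft updates and head dimension $d_h$. For all $b\ge1$,*

$$|\mathrm{Out}_{2^{-b}}(n)|\le 2^{O((b+\log L)^{d_h+1})}.$$

*Copying therefore requires $b=\Omega(n^{1/(d_h+1)})$.*

### 5.4 Discretizing the Pointer

Call a one-sided generator *simple* if its eigenvalues off the imaginary axis share one real part and have only Jordan blocks of size one.

**Proposition 5.3 (Argmax updates).** *Consider PoFormers with argmax updates.*

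*(i) The bound of Theorem 4.4(b) holds if $A$ is bounded, odd, or simple one-sided.*

*(ii) If $A$ is one-sided, is not simple and has real spectrum, then every function in $\mathsf{FL}$ has a noise-tolerant PoFormer.*

For $A=\operatorname{diag}(1,2)$, the architecture used at inference thus computes all of $\mathsf{FL}$ under noise, while the architecture used in training cannot copy.

## 6 Conclusion

Recurrent addressing can remove the length barrier, and the positional group decides whether it does. Under constant noise, confining groups make soft pointers self-correcting and yield logspace computation. Every other group reduces the input to a logarithmic sketch.

## References

J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

Anonymous. PoFormer: Recurrent pointer addressing for length generalization. arXiv:2612.19518, 2026.

M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 1996.

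T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. *ICML*, 2025.

C. Dai et al. HoPE: Hyperbolic rotary positional encoding for stable long-range dependency modeling in large language models. Preprint, 2025.

M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM Journal on Computing*, 2002.

Y. Du et al. RoPE distinguishes neither positions nor tokens in long contexts, provably. arXiv:2605.15514, 2026.

Y. Fan, Y. Du, K. Ramchandran, and K. Lee. Looped transformers for length generalization. *ICLR*, 2025.

A. Graves. Generating sequences with recurrent neural networks. arXiv:1308.0850, 2013.

A. Guo, T. Huang, C. Yang, and Z. Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722, 2026.

J. Han, Y. Chai, and J. Wang. A positional realizability theory of length generalization in single-head attention. arXiv:2610.41218, 2026.

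J. Hartmanis. On non-determinancy in simple computing devices. *Acta Informatica*, 1972.

W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences*, 2002.

X. Huang et al. A formal framework for understanding length generalization in transformers. *ICLR*, 2025.

IwaPE: Symplectic positional encoding via the Iwasawa decomposition. arXiv:2612.24572, 2026.

E. Jeřábek. Root finding with threshold circuits. *Theoretical Computer Science*, 2012.

O. Kraus, Y. Sarrof, Y. Yao, A. Koller, and M. Hahn. Barriers to universal reasoning with transformers (and how to overcome them). arXiv:2604.25800, 2026.

M.-T. Luong, H. Pham, and C. D. Manning. Effective approaches to attention-based neural machine translation. *EMNLP*, 2015.

W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.

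M. Meyer, M. Michelessa, C. Chaux, and V. Y. F. Tan. How many different outputs can a transformer generate? arXiv:2605.22223, 2026.

C. W. Omlin and C. L. Giles. Constructing deterministic finite-state automata in recurrent neural networks. *Journal of the ACM*, 1996.

H. Papazov, F. D'Angelo, and N. Flammarion. Differentiable exact learning. arXiv:2611.21486, 2026.

O. Press, N. Smith, and M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. *ICLR*, 2022.

J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 2024.

Y. Sun et al. A length-extrapolatable transformer. *ACL*, 2023.

P. Veličković, C. Perivolaropoulos, F. Barbero, and R. Pascanu. Softmax is not enough (for sharp size generalisation). *ICML*, 2025.

Q. Xie et al. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.

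A. Yang, L. Strobl, D. Chiang, and D. Angluin. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.

A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.

Yaobo Zhang. Jordan-RoPE: Non-semisimple relative positional encoding via complex Jordan blocks. arXiv:2605.04217, 2026.

Yifan Zhang et al. Group representational position encoding. arXiv:2512.07805, 2025.

## A Discussion and Limitations

**Relation to finite-precision models.** Our lower bounds exhibit small errors that defeat a model. They do not exclude constructions that rely on exact arithmetic or on one rounding rule. For odd degree $m\ge3$, failure comes from noise reaching the coefficient of $t^m$. Hard-wiring the responsible coordinates to zero amounts to using a smaller generator.

**Relation to other architectures.** The dichotomy concerns static memory, so it does not cover looped models that update every cell (Fan et al., 2025). It also does not cover additive biases that are not of group form, such as $-|j-p|$.

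**Limitations.** The lower bounds are asymptotic and are consistent with useful extrapolation over a finite range. Corollary 4.5 gives no bound on $N$; for related classes, such bounds are uncomputable (Yang et al., 2026). We do not prove that gradient descent finds a noise-tolerant fit, and we report no experiments. The classification is complete for soft updates. For argmax updates, it leaves open the non-simple one-sided generators with non-real spectrum.

## B Structure of Positional Groups

Throughout the proofs, $c$ and $C$ are positive constants independent of the input and its length.

Let $A_1$ act as multiplication by $\mathrm i\omega$ on the generalized eigenspace of $A$ for $\lambda+\mathrm i\omega$. Then $A_1$ is real and commutes with $A$, and $A-A_1$ has real spectrum. Hence

$$G(t)=U(t)H(t),\qquad U(t)=e^{tA_1},\qquad H(t)=e^{t(A-A_1)},$$

where all factors commute and $\sup_t\|U(t)\|<\infty$.

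Let $V$ be the span of the entries of $H$, viewed as functions of $t$. By the Jordan form, $V$ has a basis of *modes* $t^ie^{\lambda t}$. Here $\lambda$ is the real part of an eigenvalue of $A$, and $i\ge0$ is less than the size of the largest Jordan block with that real part. Up to constant factors, $g(t)$ is the largest absolute value of a mode.

Every $f=\sum c_{ab}H_{ab}\in V$ equals $q^\top H(t)k$ on $d$ blocks: in block $b$, take the key $e_b$ and the query $\sum_a c_{ab}e_a$. Using several blocks changes neither $V$ nor $g$.

For bounded $A$, the space $V$ consists of constants. For odd $A$, it consists of the polynomials of degree at most $m$. For one-sided $A$, after reflecting $t$ if necessary, every nonconstant mode has $\lambda>0$. The *leading mode* is then the one that grows fastest as $t\to+\infty$.

**Lemma B.1 (Confining potential).** *If $A$ is confining, there are $w\in V$ and $c,\rho_0>0$ such that*

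$$w(t)\ge c\,g(t)\ge c^2(1+|t|),\qquad w(i+u)-w(u)\ge c\,g(i) \tag{3}$$

*for all real $t$, all integers $i\ne0$ and all $|u|\le\rho_0$.*

*Proof.* A mode that is unbounded on a half-line grows at least linearly there, so $g(t)\ge c(1+|t|)$.

The set $\mathcal C=\{w\in V:\inf_t w(t)/g(t)>0\}$ is open and convex. We first show that it is nonempty. If all real parts vanish, the top degree $m$ is even, and $1+t^m\in\mathcal C$. Otherwise the extreme real parts satisfy $\lambda_-\le0\le\lambda_+$ and $\lambda_-<\lambda_+$. Let $m_\pm$ be their top degrees. The function

$$t^{m_+}e^{\lambda_+t}+(-t)^{m_-}e^{\lambda_-t}$$

is at least $c\,g(t)$ outside a compact interval. Adding a large positive multiple of $e^{\lambda_+t}$ puts it in $\mathcal C$.

The map $w\mapsto\min_t w(t)$ is finite and concave on $\mathcal C$, so it is differentiable at some $w$. Evaluation at any minimizer of this $w$ is a supergradient of the map, and so equals its derivative. Since $V$ contains an injective function, namely $t$ or $e^{\lambda t}$, the minimizer is unique.

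The inequality $g(t+s)\le g(t)g(s)$ makes $\mathcal C$ translation invariant, so we may put the minimizer at $0$. The last inequality in (3) follows from growth for large $|i|$. For the finitely many other $i$, it follows from $w(i)>w(0)$ and continuity. □

## C Constructive Proofs

### C.1 Address Resolution

*Proof of Proposition 4.2.* Write the potential of Lemma B.1 as $w(t)=q_0^\top H(t)k_0$. Give the head one group of blocks for $S=\varnothing$ and one for each jump set $S$. Let $\sigma_S(j)=1$ if the symbol in cell $j$ lies in $S$, and $\sigma_S(j)=-1$ otherwise. Define *ideal* vectors as follows:

- the key of cell $j$ is $\sigma_S(j)U(-j)k_0$ in group $S$;
- the query for $\mathrm{shift}(\Delta)$ is $\beta U(p)^\top H(-\Delta)^\top q_0$ in group $\varnothing$, and zero elsewhere;
- the query for $\mathrm{jump}(S)$ is $\beta U(p)^\top q_0$ in group $S$, and zero elsewhere.

Here $\beta\ge1$. The factors $U$ cancel in (1). The ideal scores are therefore $-\beta w(j-p-\Delta)$ for a shift and $\sigma_S(j)\beta w(j-p)$ for a jump.

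Suppose the keys are within $\kappa\le1$ of ideal, the query is within $\beta\kappa$, and the score noise is at most $\kappa$. Then score $j$ changes by at most $C\kappa\beta g(j-p)$.

For a shift, put $i=j-J$ and $u=P-p$. By (3) and submultiplicativity, for $i\ne0$,

$$s_j-s_J\le-\beta\big(w(i+u)-w(u)\big)+C\kappa\beta g(i)\le-(c-C\kappa)\beta g(i).$$

For a jump, only $J$ has positive sign, so for $j\ne J$,

$$s_j-s_J\le-(c-C\kappa)\beta\big(g(j-p)+g(J-p)\big).$$

Fix $\kappa$ small, independently of $\beta$. In both cases $s_j-s_J\le-c'\beta|j-J|$. The left side of (2) is then at most $2\sum_{i\ge1}ie^{-c'\beta i}$, which tends to zero as $\beta\to\infty$.

It remains to replace the ideal vectors by finitely many. Let $\pi_j$ be a sufficiently fine rounding of $(U(j),U(-j))$. There are finitely many labels, and only one when $A$ has real spectrum. Use $\pi_j$ in place of $U(-j)$, and $\pi_P$ in place of $U(p)$. Since $\|U(p)-U(P)\|\le C\rho$, for small $\rho$ the resulting errors are at most $\kappa/2$ and $\beta\kappa/2$. Given $\rho$, choose $\beta$ large enough for (2) and $\eta$ small enough for the remaining tolerance. □

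The proof also tolerates score errors of size $\eta g(j-p)$. Thus $G(j-p)$ need only be evaluated to constant relative accuracy.

### C.2 The Simulation

*Proof of the simulation claim in Theorem 4.4(a).* Take the labels of Proposition 4.2, and number the symbol–label pairs $1,\dots,m$. A *record* $r$ consists of the program state, the pair under each pointer, the controller's own label, and the last emission. There are finitely many records.

Give the residual stream one coordinate for each pair, one for each record and one for each head. Embed a memory cell as the basis vector of its pair. Embed `<bot>` as the basis vector of the initial record.

RMSNorm sends all basis vectors to the same positive multiple of themselves. Linear projections can therefore assign them arbitrary queries, keys, values and output logits. Assign keys and queries by Proposition 4.2, with $\rho\le1/(8m)$. The value of a pair is its number. A record has the key and value of `<bot>` with the stored label, and its logits select its last emission. The output of head $i$ is added to the coordinate $e_i$ reserved for it.

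We maintain the following invariant, in the sup norm: the controller is within $\delta$ of the basis vector $e_r$ of the correct record, and each pointer is within $\rho$ of its correct cell.

Choose $\delta\le1/16$ and $\varepsilon\le\min(\delta,\rho)/2$ small enough for three conditions to follow from the invariant. The errors in queries, keys and scores are at most $\eta$, the errors in values are at most $1/16$, and decoding is correct. The invariant holds initially.

By (2), each new soft pointer is within $\rho/2+\varepsilon\le\rho$ of its target. The target has more than half of the attention, so the argmax update is also correct. After attention, the residual vector is within

$$\delta+m\rho/2+1/16+2\varepsilon\le1/4$$

of the integer point $e_r+\sum_i b_ie_i$, where $b_i$ is the number of the pair at the target of head $i$. This point determines the next record $r^+$.

The closed cubes of radius $1/4$ about these finitely many points are disjoint. Hence $u\mapsto e_{r^+}-u$ is continuous on their union. Since $\nu>0$, RMSNorm is injective, so on this compact set the map is a continuous function of $\operatorname{norm}(u)$. Choose a feed-forward network that approximates it within $\delta/2$. After the residual addition and noise, the controller is within $\delta$ of $e_{r^+}$. This restores the invariant. □

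### C.3 The Logspace Characterization

*Proof of the remaining claim in Theorem 4.4(a).* We use two published facts. Integer addition, iterated multiplication, division and conversion from residues modulo small primes to binary are in logspace (Hesse et al., 2002). A fixed algebraic number can be approximated to $m$ bits in space $O(\log m)$ (Jeřábek, 2012).

For dyadic $t=O(L)$ with $O(\log L)$ bits, these facts let us approximate $e^{tA}$ to any constant additive accuracy in logspace. Round $A$ to $O(L)$ bits and truncate the exponential series after $O(L)$ terms. After clearing denominators, compute the powers of the fixed-size matrix modulo primes of $O(\log L)$ bits, and convert to binary.

The same applies to $A_1$, so the labels of Appendix C.1 can be chosen logspace computable. Section 4.1 and the simulation now give every function in $\mathsf{FL}$.

Conversely, take a noise-tolerant model with polynomial running time. It suffices to follow one $\varepsilon$-execution. Compute each quantity that may be perturbed to within $\varepsilon/2$, and round it to a fixed dyadic grid of mesh at most $\varepsilon/2$.

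Every map that involves weights has bounded input, so a finite table approximates it to the required constant accuracy. Residual vectors grow by $O(1)$ per sublayer. They and the pointers therefore need $O(\log L)$ bits. Scores are computed as above. After subtracting the largest score, inverse-polynomial accuracy in the exponentials suffices for $z$ and $p^+$.

The encoder and each loop step are thus compositions of a fixed number of logspace maps. Only $O(\log L)$ bits pass between steps, so the computed function lies in $\mathsf{FL}$. □

### C.4 Generalization

**Lemma C.1 (Weight errors as noise).** *Fix an architecture, a compact set $\Theta$ of weights and $\varepsilon>0$. There is $\delta>0$ such that, whenever $\theta,\theta'\in\Theta$ are within $\delta$, every $(\varepsilon/2)$-execution of $\theta'$ is an $\varepsilon$-execution of $\theta$.*

*Proof.* Every map that involves weights is applied to a token, a normalized vector or a head output. These lie in fixed bounded sets, and an error may be added to the result. By uniform continuity, nearby weights change the result by at most $\varepsilon/2$. Add this difference to the error. □

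*Proof of Corollary 4.5.* Theorem 4.4(a) gives weights that $2\varepsilon$-compute $F$ for some $\varepsilon>0$. By Lemma C.1, all nearby weights $\varepsilon$-compute $F$.

Partition $\Theta$ into finitely many pieces of diameter less than the $\delta$ of Lemma C.1. Call a piece *bad* if some $\theta'$ in it fails to $(\varepsilon/2)$-compute $F$ on some input. Choose one such input for each bad piece, and let $N$ bound their lengths. By the lemma, no weights in a bad piece $\varepsilon$-compute $F$ on its chosen input. Weights that fit up to length $N$ therefore lie in a piece that is not bad. □

This second argument applies to every generator. Together with Theorem 4.4(b), it proves the remark after the corollary.

### C.5 Reading by Moving

*Proof of Proposition 5.3(ii).* Number the cells $0,\dots,L$, starting from the end on the side where $g$ is bounded. Let $t^me^{\lambda t}$ be the leading mode. If $m=0$, there is another mode $e^{\lambda't}$ with $0<\lambda'<\lambda$. Set

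$$f_0(t)=\begin{cases}e^{\lambda't}-e^{\lambda t},&m=0,\\ -t^me^{\lambda t},&m\text{ odd},\\ (1-t^m)e^{\lambda t},&m>0\text{ even}.\end{cases}$$

In each case $f_0$ is positive exactly on an interval of length greater than one. It is strictly log-concave there and tends to zero at both ends. Hence some translate $f$ satisfies $f(0)=f(1)>0$. Unimodality and the negative leading coefficient give

$$f(0)-f(i)\ge c(1+g(i))\qquad(i\in\mathbb Z\setminus\{0,1\}).$$

Let $\phi(t)=te^{\lambda t}$ if $m>0$, and $\phi(t)=e^{\lambda t}-e^{\lambda't}$ otherwise. Then $\phi(0)=0<\phi(1)$. Put $f_\pm=f\pm\kappa\phi$ for a small $\kappa>0$.

The scores $\beta f_-(j-p-\Delta)$ implement a shift. For a symbol $\sigma$, give cells holding $\sigma$ the score $\beta f_+(j-p)$ and all other cells the score $\beta f_-(j-p)$. This *probe* moves the pointer to $p+1$ if that cell holds $\sigma$, and leaves it at $p$ otherwise.

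In both operations, the winner $J$ beats each other cell $j$ by at least $c\beta(1+g(j-J))$. As in Appendix C.1, small constant errors preserve this margin with a smaller $c$.

Give cell $0$ the value one and all other cells the value zero. If $J>0$, cell $0$ receives attention at most $e^{-c\beta}$. If $J=0$, the other cells receive at most $\sum_{i\ge1}e^{-c\beta g(i)}$ in total. For large $\beta$, the read therefore reveals whether $J=0$.

The controller of Appendix C.2 can now use pointers as counters with increment, decrement and zero test. With scratch counters it can copy and compare values in $O(L)$ steps. To read cell $i>0$, it places a scratch pointer at $i-1$, probes a symbol and compares the result with $i$, repeating this for each symbol. Cell $0$ holds a known marker. This simulates any multihead transducer with polynomial overhead. □

## D Impossibility Proofs

### D.1 Types and Sketches

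Assume $\varepsilon\le1$, and fix one head in one layer. By RMSNorm, its queries, keys and values are bounded by a constant $B$. Put $\bar q=U(-p)^\top q$ and $\bar k_j=U(j)k_j$, so that

$$s_j=\bar q^\top H(j-p)\bar k_j .$$

Since $U$ is bounded, errors of at most $\varepsilon$ suffice to round $\bar q$, $\bar k_j$ and $v_j$ into fixed finite sets. The coefficient of the leading mode in $\bar q^\top H(t)\bar k$ is a nonzero bilinear form. In the odd and one-sided cases, we move the finite sets slightly so that this coefficient is nonzero for every pair.

The *rounded execution* applies these roundings, by a fixed rule, to the controller's queries and the memory's keys and values. It makes no other errors. The *type* $\tau_j$ of a memory cell is its rounded pair $(\bar k_j,v_j)$. For a given query, a cell of type $\tau$ has weight $e^{f_\tau(j-p)}$, where $f_\tau$ belongs to a fixed finite subset of $V$. Below, $c$ and $C$ depend only on the rounding sets and on $B$.

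Fix $\gamma\in(0,1)$ and $K=\lceil C_0\log L\rceil$. A cell is *marked* if it is within distance $K$ of the first or last occurrence of its type. Let $N_\tau(u)$ count the occurrences of $\tau$ in $[1,u]$. The *sketch* records, for each type:

1. its marked cells, as two positions and two bit masks;
2. its number of occurrences and the sum of their positions;
3. $\lfloor N_\tau(u)/(\gamma u)\rfloor$ for all $u=(1+\gamma)^i\le L$ with integer $i\ge0$, and the same data for the reversed memory.

Item 3 is a geometric histogram in the spirit of Datar et al. (2002). The whole sketch has $O(\log L)$ bits. Comparing at the preceding grid point shows that two memories with equal sketches satisfy

$$|N_\tau(j)-N'_\tau(j)|\le2\gamma j+1\qquad(1\le j\le L). \tag{4}$$

### D.2 Equal Sketches Give Close Reads

**Lemma D.1.** *Let $A$ be non-confining and $\eta>0$. There are $\gamma$ and $C_0$ such that the following holds for large $L$. Take two memories with equal sketches, and use the same rounded query, the same $p\in[1,L+1]$ and the same controller cell. Their reads $z,z'$ and expected positions $\mu,\mu'$ satisfy*

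$$\|z-z'\|_\infty\le\eta,\qquad|\mu-\mu'|\le\eta(1+D),\qquad\text{where } D=\sum_ja_j|j-\mu| .$$

*Proof.* Let $Z$ and $Z'$ be the softmax denominators. Let $\psi$ be either $\psi_0(j)=1$ or $\psi_1(j)=(j-\mu)/(1+D)$, so that $|\psi|\le L$. Define

$$E_\tau(\psi)=\sum_{j\le L}\big(\mathbf 1[\tau_j=\tau]-\mathbf 1[\tau'_j=\tau]\big)\,e^{f_\tau(j-p)}\psi(j).$$

Only unmarked cells contribute. With $v_\tau$ the value of type $\tau$,

$$Z-Z'=\sum_\tau E_\tau(\psi_0),\qquad Zz-Z'z'=\sum_\tau E_\tau(\psi_0)v_\tau,\qquad \frac{Z'(\mu-\mu')}{1+D}=\sum_\tau E_\tau(\psi_1).$$

It therefore suffices to prove

$$|E_\tau(\psi)|\le C\big(\gamma+1/K+L^2e^{-cK}\big)Z, \tag{5}$$

and then take $\gamma$ small and $C_0$ and $L$ large. Write $f=f_\tau$.

*Bounded generators.* Here $f$ is constant and $\psi$ is affine, so item 2 gives $E_\tau(\psi)=0$.

*Odd generators.* Here $f$ is a polynomial of odd degree. Either $f$ or its reflection satisfies

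$$f(t+s)-f(t)\ge cs-C\qquad(t\in\mathbb R,\ s\ge0). \tag{6}$$

An unmarked occurrence is more than $K$ away from both extreme occurrences of its type, and these are common to the two memories. Its weight is therefore at most $Ce^{-cK}Z$. This proves (5).

*One-sided generators.* Reflect the memory if necessary, so that $g$ is bounded on the negative half-line. Now $p\in[0,L+1]$. Every $f_\tau$ is bounded on $(-\infty,1]$ and converges exponentially fast at $-\infty$. Put $\alpha=e^{f(-\infty)}$.

If the leading coefficient of $f$ is negative, then $e^{f(t)}\le Ce^{-ct}$ for $t\ge0$. If it is positive, then (6) holds for $t\ge0$. In either case, every unmarked occurrence $j$ of $\tau$ in either memory satisfies

$$\big|e^{f(j-p)}-\alpha\mathbf 1[j\le p]\big|\le Ce^{-c|j-p|}+Ce^{-cK}Z. \tag{7}$$

Suppose first that $p\le K/2$. All cells $j\le K$ are marked, and cell $1$ gives $Z\ge c$. Then (7) implies (5).

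Now suppose that $p>K/2$, and let $P=\min(\lfloor p\rfloor,L)\ge p/2$. Every cell $j\le P$ has weight at least $c$. Hence

$$Z\ge cp,\qquad ZD\ge c\sum_{j=1}^{P}|j-\mu|\ge c'p\,(p+|p-\mu|).$$

The last step combines the lower bounds $\lfloor P^2/4\rfloor$ and $P(|p-\mu|-p)$ for the sum. For both choices of $\psi$ it follows that

$$|\psi(j)|\le C\,\frac Zp\Big(1+\frac{|j-p|}{p}\Big). \tag{8}$$

By (7) and (8), replacing $e^{f(j-p)}$ with $\alpha\mathbf 1[j\le p]$ changes $E_\tau(\psi)$ by at most $CZ/p+CL^2e^{-cK}Z$. Put $R=N_\tau-N'_\tau$. Summation by parts turns the remaining sum into

$$\alpha\Big(R(P)\psi(P)-\sum_{j=1}^{P-1}R(j)\big(\psi(j+1)-\psi(j)\big)\Big).$$

Since $\psi$ is affine, (4) and (8) bound its absolute value by

$$3\alpha(2\gamma p+1)\max_{1\le j\le P}|\psi(j)|\le C(\gamma+1/p)Z.$$

This proves (5). □

### D.3 Proof of the Collapse

The expected positions in Lemma D.1 may be many cells apart. However, when attention is spread out, score noise can move its mean by a proportionally large distance.

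*Proof of Proposition 4.3.* For bounded $n$, use the input as its own sketch. Otherwise, let $t_0=\varepsilon/(10(B+1))$ and apply Lemma D.1 with $\eta=t_0/2$. Concatenate the sketches of all heads in all layers.

Suppose $x$ and $x'$ have equal sketches. We build an $\varepsilon$-execution on $x$ that imitates the rounded execution on $x'$. It uses the rounded memory of $x$, and the two controllers start in the same state.

Suppose they agree before an attention sublayer. Then their rounded queries, pointers and controller cells agree. In a given head, add $\log(1+t\operatorname{sgn}(j-\mu))$ to score $j$, where $|t|\le t_0$. This changes each score by at most $2t_0$ and the attention distribution by at most $4t_0$ in $\ell_1$. The mean becomes

$$\mu+\frac{tD}{1+t\sum_ja_j\operatorname{sgn}(j-\mu)}.$$

As $t$ varies, this covers $[\mu-\eta D,\mu+\eta D]$. By Lemma D.1, some $t$ puts the mean within $\eta$ of $\mu'$. The resulting read is within $4t_0(B+1)+\eta\le\varepsilon$ of $z'$.

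Noise on the pointer and the read now makes them exactly $\mu'$ and $z'$. With no further errors, the controllers agree after the layer. By induction they agree forever. □

*Proof of Theorem 4.4(b).* Suppose the model $\varepsilon$-computes $y$ on $x$ and $y'$ on $x'$. If the sketches agree, Proposition 4.3 gives $y=y'$. There are at most $n^C$ sketches. □

*Proof of Proposition 5.3(i).* For bounded and simple one-sided generators, each $f_\tau$ is constant or strictly monotone. The least maximizer within a type is then its first or last occurrence. For odd generators and large $L$, inequality (6) shows that no unmarked cell is a maximizer.

In all three cases, the new pointer is a marked cell or the controller's cell, so it is the same in both memories. Lemma D.1 lets noise on the read replace $z$ by $z'$. The induction and the count are unchanged. □

### D.4 Ordinary Decoders

*Proof of Theorem 5.1.* Round and sketch the prompt as in Appendix D.1, with no condition on leading coefficients. Suppose two executions agree at all positions after $L$ so far. Those cells contribute equally to both reads. The next query has $p>L$, so every prompt cell has negative displacement. It suffices to prove (5) for $\psi_0$.

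By its dominant term at $-\infty$, each $f_\tau$ behaves in one of two ways.

First, its derivative may have constant sign and be bounded away from zero near $-\infty$. Then, for one choice of sign, $\pm(f_\tau(t)-f_\tau(t-s))\ge cs-C$ for all $t\le0$ and $s\ge0$. Comparison with the first or last occurrence gives every unmarked occurrence weight at most $Ce^{-cK}Z$.

Otherwise, $f_\tau$ converges exponentially fast at $-\infty$. An unmarked occurrence has $j-p\le-K$, so its weight is $e^{f_\tau(-\infty)}+O(e^{-cK})$. Both prompts have equally many such occurrences, so the main terms cancel. If $\tau$ occurs at all, then $Z\ge c$.

In both cases (5) follows. Noise on the reads therefore makes the two executions generate the same string, and there are at most $n^C$ sketches. □

This proof need not perturb the constant coordinates that represent ALiBi. It therefore also applies when the slopes are exact.

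### D.5 Bounded Groups at Higher Precision

*Proof of Proposition 5.2.* We use polynomial approximation of attention, as in Alman & Song (2023). Run the encoder without errors. Here $H=I$, so the scores $s_j=\bar q^\top\bar k_j$ are bounded and the softmax denominator is at least $c$. The memory enters (1) only through

$$\sum_{j\le L}e^{s_j}(1,v_j,j)=\sum_{\alpha\in\mathbb N^{d_h}}\bar q^{\,\alpha}\sum_{j\le L}\frac{\bar k_j^{\,\alpha}}{\alpha!}\,(1,v_j,j).$$

Truncate at total degree $m=\lceil C(b+\log L)\rceil$. There remain $O(m^{d_h})$ coefficients, each of magnitude $O(L^2)$. Round each to a sufficiently large constant multiple of $m$ bits. Uniformly in the query, the rounded coefficients and the controller's own cell then determine $z$ and $p^+$ to within $2^{-b}$.

Let the adversary replace every read and new pointer of the controller by these approximations. The execution then depends on the input only through $O(m^{d_h+1})$ bits, which proves the bound. Copying needs $2^n$ distinct outputs, which gives the stated precision. □
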